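\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\def\cov{\mathop{\rm Cov}\nolimits}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle_n}

\begin{document}

\begin{center}
{\Large \bf Sure screening for nonparametric correlation rank screening:
a correction and a short proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We revisit the sure screening theorem of Kazemi, Shahsavani and Arashi (2017)
for ultra-high dimensional additive models. The theorem is false as stated: it
needs a condition on the tails of the response and a condition on the spline
approximation, and we give a counterexample for each. We then prove a corrected
theorem for the same estimator, utility and threshold. The proof transfers the
spline projection from the response to its bounded ranks, after which three
elementary tail bounds suffice. With an adequate spline space and a response of
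finite variance, we obtain larger exponents than those originally claimed, plus
one remainder that does not involve the dimension. Under a stretched exponential
moment, the remainder is absorbed and the original bounds follow without their
iterated logarithm.
\end{abstract}

\section{Introduction}

When covariates far outnumber observations, most of them have to be discarded
before a model can be fitted, and one wants a guarantee that the relevant ones
survive. A standard setting for this question is the additive model
\begin{equation}\label{model}
Y=\sum_{k=1}^p f_k(X_k)+\varepsilon ,
\end{equation}
with centered components, some of which may be linear, and an error of
conditional mean zero and finite variance.

Fan and Lv (2008) formulated this guarantee, the sure screening property, for
linear models. Fan et al. (2011) established it in model (\ref{model}) for
screening by the norms of marginal B-spline fits. They assumed exponential
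moments and covariate densities bounded above and below, and their proof goes
through eigenvalue and perturbation bounds for the spline Gram matrices. Zhang
et al. (2017) screened by the covariance of each covariate with $G(Y)$, where
$G$ is the distribution function of $Y$. Kazemi et al. (2017) combined the two
ideas into nonparametric correlation rank screening (NCRS), and stated
exponential bounds for it under a second moment condition. By contrast, Dedecker
et al. (2025), who screen by studentized slopes, obtain polynomial bounds from
finitely many moments.

The theorem of Kazemi et al. (2017), which we quote from the arXiv version,
cannot be proved at its stated strength, because both of its assertions are
false. Its proof has two gaps. First, bounds from the strong law and the law of
the iterated logarithm, valid only beyond a random index, are used as if they
held surely at a given $n$. Second, the error of the spline fit is recorded as
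``$O(1/2)$'' and then neglected in comparison with $n^{-\alpha}$. We know of no
earlier correction.

Here we give a corrected theorem with a short proof. A least squares fit is an
orthogonal projection, so correlating the fitted response with the ranks is the
same as correlating the response with the fitted ranks. The ranks are bounded,
and their fit can be controlled by the dimension of the spline space, whatever
the design. No Gram matrix is inverted and no almost sure limit theorem is used.
The tail bounds we need come from known devices: the
Dvoretzky--Kiefer--Wolfowitz inequality, as in Kazemi et al. (2017), the
Gaussian linearization used by Hsu et al. (2012), and self-normalization in the
manner of Bercu and Touati (2008) and Delyon (2009). A separate remainder for
large observations also appears in Fan and Song (2010).

Section 2 describes the procedure and states the original and corrected results.
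Section 3 contains the counterexamples. The theorems are proved in the Appendix.

\section{Screening Procedure}

Let $(X_{i1},\dots,X_{ip},Y_i)$, $1\le i\le n$, be independent copies of
$(X_1,\dots,X_p,Y)$, with $EY=0$. The dimension and the distribution may vary
with $n$, but the constants in our conditions do not. Write
\[
G(y)=P(Y\le y),\qquad \hat G_n(y)=\frac1n\sum_{i=1}^n I(Y_i\le y),\qquad
m_k(x)=E(Y\mid X_k=x).
\]
Let $\mathcal S_k$ be the span of $K=K_n$ B-splines of order $q\ge2$ with
nonrandom knots, and let $\hat m_k$ minimize $\sum_i\{Y_i-s(X_{ik})\}^2$ over
$s\in\mathcal S_k$. The fitted values are unique even when $\hat m_k$ is not.
The NCRS utility and its estimator are $r_k=R_k^2$ and $\hat r_k=\hat R_k^2$,
where
\[
R_k=E\{m_k(X_k)G(Y)\},\qquad
\hat R_k=\frac1n\sum_{i=1}^n\hat m_k(X_{ik})\hat G_n(Y_i).
\]
Let $\mathcal A$ index the covariates on which the conditional law of $Y$
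depends, and put $a_n=|\mathcal A|$. Given $c>0$ and $\alpha\in[0,1/2)$, the
procedure retains $\hat{\mathcal A}=\{k:\hat r_k\ge cn^{-\alpha}\}$.

The conditions of Kazemi et al. (2017) are the following.

\medskip
C1. $\max_k E\,m_k(X_k)^2<\xi$ for a constant $\xi$.

\smallskip
C2. $\min_{k\in\mathcal A}r_k\ge 2cn^{-\alpha}$.

\medskip\noindent
With $\ell_n=(n^{1-2\alpha}/\log\log n)^{1/2}$ and some $\eta>0$, their theorem
claims
\begin{align}
P\Big(\max_{k\le p}|\hat r_k-r_k|\ge cn^{-\alpha}\Big)
  &\le O(p\,e^{-\eta\ell_n}) &&\text{under C1},\label{claim1}\\
P(\mathcal A\subseteq\hat{\mathcal A})
  &\ge 1-O(a_n e^{-\eta\ell_n}) &&\text{under C1 and C2}.\label{claim2}
\end{align}

To state the correction, let $g_k(x)=E\{G(Y)\mid X_k=x\}$. For a family of
functions $h=(h_1,\dots,h_p)$, put
\[
\delta_n(h)=\max_{k\le p}\ \inf_{s\in\mathcal S_k}\|h_k-s\|_\infty ,
\]
where the norm is the essential supremum under the law of $X_k$. We use two
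conditions.

\medskip
C1$'$. $EY^2\le\xi$ for a constant $\xi>0$.

\smallskip
C3. $t_n:=\max\{\delta_n(g),\sqrt{K/n}\}=o(n^{-\alpha})$.

\medskip\noindent
Condition C1$'$ implies C1, with any larger constant, by Jensen's inequality. It
is automatic in a fixed model (\ref{model}) with square integrable components.
Condition C3 asks that the spline space be neither too small nor too large.
Finally, let
\[
\rho_n=P\Big(\frac1n\sum_{i=1}^nY_i^2>2\xi\Big).
\]

\textbf{Theorem 1.} {\it Assume C1$'$ and C3. There is $\eta=\eta(c,\xi)>0$ such
that the following hold for all large $n$.
\begin{enumerate}
\item[(i)] $P\big(\max_{k\le p}|\hat r_k-r_k|\ge cn^{-\alpha}\big)
\le 5p\exp(-\eta n^{1-2\alpha})+\rho_n$.
\item[(ii)] Under C2, $P(\mathcal A\subseteq\hat{\mathcal A})
\ge 1-5a_n\exp(-\eta n^{1-\alpha})-\rho_n$. For this part,
$t_n=o(n^{-\alpha/2})$ suffices in C3.
\item[(iii)] If $E\exp(\tau|Y|^{1-2\alpha})\le M$ for constants $\tau,M>0$, then
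$\rho_n=O\{\exp(-\eta' n^{1/2-\alpha})\}$ for some $\eta'>0$. Hence
(\ref{claim1}) and (\ref{claim2}) hold, even with $n^{1/2-\alpha}$ in place of
$\ell_n$.
\end{enumerate}}

If the law of $Y$ is fixed, then $\rho_n\to0$ by the weak law of large numbers.
Under C3, a finite variance therefore already gives uniform consistency when
$\log p=o(n^{1-2\alpha})$, a wider range than (\ref{claim1}) would give.

Condition C3 holds for every $\alpha<1/2$ if $K$ is bounded and
$g_k\in\mathcal S_k$. Suppose instead that the covariates lie in $[0,1]$, the
knots are equally spaced, and the $g_k$ lie in a fixed H\"older ball of
smoothness $d\le q$. Then $\delta_n(g)=O(K^{-d})$ (de Boor, 2001, Chapter XII),
and $K\asymp n^{1/(2d+1)}$ gives C3 for $\alpha<d/(2d+1)$. The same choice meets
the weaker requirement of part (ii) for every $\alpha<1/2$ once $d\ge1/2$.

One may prefer to assume smoothness of $m_k$ rather than of $g_k$. The following
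variant, which is not needed for Theorem 1, allows this when the tails are
lighter.

\medskip
\textbf{Theorem 2.} {\it Suppose that $E(e^{\tau|Y|}\mid X_k)\le M$ almost surely
for all $k$, with constants $\tau,M>0$, that $\delta_n(m)=o(n^{-\alpha})$, and
that $K\log n=o(n^{1-\alpha})$. Then (\ref{claim1}) and (\ref{claim2}) hold with
$n^{1/2-\alpha}$ in place of $\ell_n$.}

\medskip
For uniformly Lipschitz $m_k$ on $[0,1]$, equally spaced knots with
$K\asymp\sqrt n$ cover the entire range $0\le\alpha<1/2$. The moment assumption
follows from Conditions D and E of Fan et al. (2011), and their condition on the
covariate densities is not required.

\section{Counterexamples}

Both examples are fixed models of the form (\ref{model}) with $p=a_n=1$, so we
omit the index $k$. In each of them $EY^2<\infty$ and $R>0$. We take $c=R^2/2$,
so that C1, C1$'$ and C2 hold for every $\alpha\in[0,1/2)$. On the event
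\[
F_n=\{\hat r<cn^{-\alpha}\}
\]
the active covariate is lost, and also $|\hat r-r|\ge cn^{-\alpha}$. Each of
(\ref{claim1}) and (\ref{claim2}) would thus force $P(F_n)$ to decay faster than
every power of $n$.

\medskip
\textbf{Example 1.} (An approximation condition is needed.) Let $X$ be uniform
on $[-1,1]$, and fix a B-spline basis $B=(B_1,\dots,B_K)^T$ on this interval,
for instance with $K=6$ as in the simulations of Kazemi et al. (2017). By
counting dimensions, there is a nonzero polynomial $f$ of degree at most $K$
with $E\{f(X)B(X)\}=0$. The basis sums to one, so $f(X)$ is centered and
nonconstant. Let $Y=f(X)+\varepsilon$ with an independent standard normal error.
Since $\phi(x)=EG(x+\varepsilon)$ is strictly increasing,
\[
R=\cov\{f(X),\phi(f(X))\}>0 .
\]
However, $E\{B(X)Y\}=0$ and $E\{B(X)B(X)^T\}$ is nonsingular, so the least
squares coefficients are $O_P(n^{-1/2})$. Hence $\hat r=O_P(n^{-1})$ and
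$P(F_n)\to1$.

\medskip
\textbf{Example 2.} (A tail condition is needed.) Let $X=\pm1$ with equal
probabilities, and let $Y=X+\varepsilon$ with an independent $t_\nu$ error,
$\nu>2$. Here $g(x)=EG(x+\varepsilon)$, so $0<g(-1)<g(1)$ and
$R=\{g(1)-g(-1)\}/2>0$. A spline space on $[-1,1]$ contains the linear
functions, so $\delta_n(g)=\delta_n(m)=0$ for every $K$, and the fitted values
are the two group means. Thus $\hat R=n^{-1}\sum_iw_iY_i$, where $w_i$ is the
average of $\hat G_n(Y_j)$ over those $j$ with $X_j=X_i$.

Condition on all the data except $Y_1$. As long as $Y_1<\min_{i\ge2}Y_i$, the
weights take values $w_i^\circ$ that do not depend on $Y_1$, and
\[
\hat R=T+w_1^\circ Y_1/n,\qquad T=\frac1n\sum_{i\ge2}w_i^\circ Y_i .
\]
The Glivenko--Cantelli theorem and the law of large numbers give
$\max_i|w_i^\circ-g(X_i)|\to0$, $T\to E\{Yg(X)\}=R$ and
$n^{-1}\min_{i\ge2}Y_i\to0$ in probability. So for large $n$, with probability
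at least $1/2$,
\[
R/2\le T\le 2R,\qquad g(-1)/2\le w_1^\circ\le1,\qquad \min_{i\ge2}Y_i>-nR/2 .
\]
In that case $y_0=-nT/w_1^\circ$ lies in $[-4nR/g(-1),\,-nR/2]$, and $F_n$
occurs whenever $y_0-\sqrt c\,n^{1-\alpha/2}<Y_1\le y_0$. On this interval the
conditional density of $Y_1$ is at least a positive constant times
$n^{-\nu-1}$. Therefore
\[
P(F_n)\ge c'n^{-\nu-\alpha/2}
\]
for some $c'>0$ and all large $n$. As $\nu$ is arbitrary, no moment of finite
order can restore (\ref{claim1}) or (\ref{claim2}). In particular, $\rho_n$
cannot be deleted from parts (i) and (ii) of Theorem 1.

\section*{Discussion}

NCRS has the sure screening property once the spline approximation is
controlled, and heavy tails cost a single term shared by all the covariates. The
examples show that an approximation condition and a tail condition are both
needed for the original bounds. We do not claim that ours are the weakest
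possible, and in particular we have not determined the best power of $|Y|$ in
Theorem 1(iii). The proofs use neither additivity nor any property of
$\mathcal S_k$ beyond its dimension and its approximation error, so they apply
to other series estimators as well.

\section*{Appendix}

We use two classical results. The Dvoretzky--Kiefer--Wolfowitz inequality
(Massart, 1990) states that, for any distribution function $G$ and any $t>0$,
\begin{equation}\label{dkw}
P\Big(\sup_y|\hat G_n(y)-G(y)|>t\Big)\le2e^{-2nt^2}.
\end{equation}
Hoeffding's (1963) bounds state that a sum $S$ of independent centered variables
lying in intervals of lengths $l_i$ satisfies $Ee^S\le\exp(\sum l_i^2/8)$ and
$P(S>x)\le\exp(-2x^2/\sum l_i^2)$ for $x>0$.

On $\mathbb R^n$, let $|\cdot|$ be the Euclidean norm, $\ip{x}{y}=x^Ty/n$ and
$\|x\|_n=|x|/\sqrt n$. Fix $k$. Let $\mathbf Y$, $\hat U$, $U$ and $g$ be the
vectors with entries $Y_i$, $\hat G_n(Y_i)$, $G(Y_i)$ and $g_k(X_{ik})$, and put
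$u=U-g$. Let $H$ be the orthogonal projection onto
$\{(s(X_{ik}))_{i\le n}:s\in\mathcal S_k\}$. Its rank is at most $K$.

\medskip
\textbf{Proof of Theorem 1:} The symmetry of $H$ and conditioning on $X_k$ give
\[
\hat R_k=\ip{H\mathbf Y}{\hat U}=\ip{\mathbf Y}{H\hat U},\qquad
R_k=E\{m_k(X_k)g_k(X_k)\}=E\{Yg_k(X_k)\}.
\]
Put $D=\ip{\mathbf Y}{g}-R_k$. Since $H\hat U-g=H(\hat U-U)+(Hg-g)+Hu$ and $H$
is a contraction, the Cauchy--Schwarz inequality yields
\begin{equation}\label{split}
|\hat R_k-R_k|\le\|\mathbf Y\|_n
\big(\|\hat U-U\|_n+\|Hg-g\|_n+\|Hu\|_n\big)+|D| .
\end{equation}
The event $\Omega=\{\|\mathbf Y\|_n^2\le2\xi\}$ has probability $1-\rho_n$ and
is the same for all $k$. Let $t\ge t_n$. By (\ref{dkw}),
$P(\|\hat U-U\|_n>t)\le 2e^{-2nt^2}$. Also $\|Hg-g\|_n\le\delta_n(g)\le t$
almost surely, because $Hg$ is the vector of spline values nearest to $g$. It
remains to bound $Hu$ and $D$.

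Given $X_{1k},\dots,X_{nk}$, the matrix $H$ is fixed, and the $u_i$ are
independent, centered, and lie in intervals of length one. Take an independent
$z\sim N(0,I_n)$. Integrating first over $z$, and then instead first over $u$,
we obtain conditionally
\[
Ee^{|Hu|^2}=Ee^{\sqrt2\,z^THu}\le Ee^{|Hz|^2/4}=2^{\mathrm{rank}(H)/2}\le e^{K/2}.
\]
By Markov's inequality,
\begin{equation}\label{proj}
P(\|Hu\|_n>t)\le e^{-nt^2/2}\qquad\text{whenever } t\ge\sqrt{K/n}.
\end{equation}

Next, the variables $V_i=Y_ig_k(X_{ik})$ have mean $R_k$ and satisfy
$V_i^2\le Y_i^2$. For every real $x$ we have $e^{x-x^2}\le1+x+x^2$: for $x\le1$
this follows from $e^x\le1+x+x^2$, and for $x>1$ the left side is below one.
Hence $Ee^{\lambda V_i-\lambda^2V_i^2}\le e^{\lambda R_k+\lambda^2\xi}$ for all
real $\lambda$. Multiplying over $i$ and using $\sum_iV_i^2\le2n\xi$ on
$\Omega$, we get $E(e^{\lambda nD}I_\Omega)\le e^{3n\lambda^2\xi}$. Markov's
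inequality with $\lambda=\pm t/(2\sqrt{3\xi})$ gives
\[
P\big(|D|>\sqrt{3\xi}\,t,\ \Omega\big)\le2e^{-nt^2/4}.
\]
We insert these bounds in (\ref{split}). As $3\sqrt2+\sqrt3<6$,
\begin{equation}\label{key}
P\big(|\hat R_k-R_k|\ge6\sqrt\xi\,t,\ \Omega\big)\le5e^{-nt^2/4}
\qquad\text{for all }t\ge t_n .
\end{equation}

(i) Take $t=\min\{1/6,\,c/(18\xi)\}\,n^{-\alpha}$, which exceeds $t_n$ for large
$n$. Since $|R_k|\le\sqrt\xi$, the inequality $|\hat R_k-R_k|<6\sqrt\xi\,t$
implies $|\hat r_k-r_k|<18\xi t\le cn^{-\alpha}$. Sum (\ref{key}) over $k\le p$
and add $\rho_n$.

(ii) Define $t$ by $6\sqrt\xi\,t=(\sqrt2-1)\sqrt{cn^{-\alpha}}$; again
$t\ge t_n$ for large $n$. For $k\in\mathcal A$ we have
$|R_k|\ge\sqrt{2cn^{-\alpha}}$, so $|\hat R_k-R_k|<6\sqrt\xi\,t$ implies
$k\in\hat{\mathcal A}$. Sum (\ref{key}) over $k\in\mathcal A$ and add $\rho_n$.

(iii) This is a standard truncation. Put $\gamma=1-2\alpha$, define $L$ by
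$e^{\tau L^\gamma/2}=n$, and let $W_i=Y_iI(|Y_i|>L)$. Then
\begin{equation}\label{trunc}
e^{\tau|W_i|^\gamma/2}\le1+n^{-1}e^{\tau|Y_i|^\gamma}.
\end{equation}
As $|W|^\gamma\le\sum_i|W_i|^\gamma$, it follows that
$Ee^{\tau|W|^\gamma/2}\le(1+M/n)^n\le e^M$, and so
\begin{equation}\label{tail}
P(\|W\|_n>x)\le\exp\{M-\tau(\sqrt n\,x)^\gamma/2\},\qquad x>0.
\end{equation}
The variables $Y_i^2-W_i^2$ lie in $[0,L^2]$ and have mean at most $\xi$.
Hoeffding's bound and (\ref{tail}) with $x^2=\xi/2$ give
\[
\rho_n\le\exp\{-n\xi^2/(2L^4)\}+\exp\{M-\tau(n\xi/2)^{\gamma/2}/2\}.
\]
This has the stated order, because $L=O\{(\log n)^{1/\gamma}\}$. The bounds
(\ref{claim1}) and (\ref{claim2}) now follow from (i) and (ii), the case $a_n=0$
being trivial. \hfill$\square$

\medskip
\textbf{Proof of Theorem 2:} Define $L$ and $W$ as above, now with $\gamma=1$.
Let $\mu_i=E(Y_i-W_i\mid X_{ik})$ and $v=\mathbf Y-W-\mu$. Then $|\mu_i|\le L$,
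and (\ref{trunc}) gives $|\mu_i-m_k(X_{ik})|\le2M/(\tau n)$. Given
$X_{1k},\dots,X_{nk}$, the $v_i$ are independent, centered, and lie in intervals
of length $2L$, so (\ref{proj}) also holds for $v/(2L)$. Expanding
$\ip{H\mathbf Y}{\hat U}$, we find
\begin{align*}
\hat R_k-R_k={}&\ip{HW+H\mu-\mu}{\hat U}+\ip{\mu+Hv}{\hat U-U}+\ip{v}{Hg}\\
&+\ip{Hv}{Hu}+\big(\ip{\mu}{U}-R_k\big).
\end{align*}
Let $t=\theta n^{-\alpha}$ with $\theta\in(0,1]$ fixed, and let $n$ be large. We
bound the absolute values of the five terms in order.
\begin{enumerate}
\item The first is at most $\|W\|_n+\delta_n(m)+2M/(\tau n)$. By (\ref{tail}),
it exceeds $2t$ with probability at most $e^{M-\tau\sqrt n\,t/2}$.
\item The second is at most $3L\|\hat U-U\|_n$. By (\ref{dkw}), it exceeds $t$
with probability at most $2e^{-2nt^2/(9L^2)}$.
\item Since $\|Hg\|_n\le1$, Hoeffding's bound, applied conditionally, shows that
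the third exceeds $t$ with probability at most $2e^{-nt^2/(2L^2)}$.
\item Apply (\ref{proj}) to $u$ and to $v/(2L)$ at the level
$\sqrt{t/(2L)}\ge\sqrt{K/n}$. The fourth exceeds $t$ with probability at most
$2e^{-nt/(4L)}$.
\item The $\mu_iU_i$ are independent, lie in $[-L,L]$, and have mean within
$2M/(\tau n)$ of $R_k$. By Hoeffding's bound, the fifth exceeds $2t$ with
probability at most $2e^{-nt^2/(2L^2)}$.
\end{enumerate}
As $L=O(\log n)$, we conclude that
$P(|\hat R_k-R_k|>7t)=O\{\exp(-\tau\theta n^{1/2-\alpha}/2)\}$, uniformly in
$k$. Choose $\theta$ with $7\theta(2M/\tau+7)<c$. Since $|R_k|\le M/\tau$, the
inequality $|\hat R_k-R_k|\le7t$ implies $|\hat r_k-r_k|<cn^{-\alpha}$. Under C2
and for $k\in\mathcal A$, this in turn implies $k\in\hat{\mathcal A}$. Union
bounds over $k\le p$ and over $k\in\mathcal A$ give the two assertions.
\hfill$\square$

\section*{References}
\begin{description}\small
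\item Bercu, B. and Touati, A. (2008). Exponential inequalities for
self-normalized martingales with applications. {\it Ann. Appl. Probab.} 18,
1848--1869.
\item de Boor, C. (2001). {\it A Practical Guide to Splines}, revised edition.
Springer.
\item Dedecker, J., Taupin, M. L. and Tocquet, A. S. (2025). A model-free
screening procedure. arXiv:2512.07423.
\item Delyon, B. (2009). Exponential inequalities for sums of weakly dependent
variables. {\it Electron. J. Probab.} 14, 752--779.
\item Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence
screening in sparse ultra-high-dimensional additive models. {\it J. Amer.
Statist. Assoc.} 106, 544--557.
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh
dimensional feature space. {\it J. R. Stat. Soc. B} 70, 849--911.
\item Fan, J. and Song, R. (2010). Sure independence screening in generalized
linear models with NP-dimensionality. {\it Ann. Statist.} 38, 3567--3604.
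\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. {\it J. Amer. Statist. Assoc.} 58, 13--30.
\item Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for
quadratic forms of subgaussian random vectors. {\it Electron. Commun. Probab.}
17, no. 52.
\item Kazemi, M., Shahsavani, D. and Arashi, M. (2017). A sure independence
screening procedure for ultra-high dimensional partially linear additive models.
arXiv:1708.08604.
\item Massart, P. (1990). The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality. {\it Ann. Probab.} 18, 1269--1283.
\item Zhang, J., Liu, Y. and Wu, Y. (2017). Correlation rank screening for
ultrahigh-dimensional survival data. {\it Comput. Statist. Data Anal.} 108,
121--132.
\end{description}

\end{document}
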